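\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Wk}{\mathsf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\Up}{\mathrm{Up}}

\title{\bf The Lifting and Satisfiability Problems\\ for $(m,n)$-Ferrers Choices: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cantone, Giarlotta and Watson showed that the Euler diagram of the menus and choice sets of a partial choice determines whether it lifts to a total choice satisfying \textsf{WARP}. They proposed to study liftings for the $(m,n)$-Ferrers properties, which relax transitivity. We determine how far their result extends, for choices with finitely many menus and every fixed weak or strict Ferrers property with $(m,n)\neq(1,1)$. For the strict properties with $m+n\le4$ and the weak ones with $m+n\ge4$, the diagram determines whether a lifting exists, and the test takes polynomial time. For the remaining properties, the diagram does not determine the answer. If the cardinalities of its regions are supplied in binary, the lifting problem is NEXPTIME-complete, so no polynomial test exists. The same boundary governs Boolean set theory with a choice correspondence: its satisfiability problem is NP-complete for the first group of properties and PSPACE-complete for the second.

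\medskip\noindent
\textbf{Keywords:} Choice; lifting; Ferrers properties; NEXPTIME-completeness; PSPACE-completeness.
\end{abstract}

\section{Introduction}

This paper concerns the difficulty of deciding whether observed choices can be explained by a preference that is only approximately transitive. An agent is observed on some menus, and selects from each of them a nonempty set of items. The \emph{lifting problem} asks whether these observations extend to all menus in accordance with a given standard of rationality.

Cantone, Giarlotta and Watson~\cite{CGW} solved this problem for several such standards, including the weak axiom of revealed preference (\textsf{WARP}). Their criterion for \textsf{WARP} refers only to the Euler diagram of the menus and choice sets: it matters which regions are nonempty, but not how many items they contain. From it they obtained a NEXPTIME decision procedure under \textsf{WARP} for $\BSTC$, an unquantified Boolean set theory with a choice symbol. They closed by proposing the lifting problem for the \emph{$(m,n)$-Ferrers properties} of Giarlotta and Watson~\cite{GW14,GW18}. These properties come in a weak and a strict version, and include the axioms of weak orders and interval orders. Choices whose revealed preference has a weak Ferrers property are studied in~\cite{CGGW}.

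Two further results are close to our subject. Cantone, Giarlotta, Maugeri and Watson~\cite{CGMW} proved that satisfiability of $\BSTC$ over all rationalizable choices is NP-hard and in NEXPTIME. NP-completeness of the lifting problem for explicitly listed data and a transitive strict preference goes back to Demuynck~\cite{Dem}; see~\cite{BSS} for the axiomatic background. We know of no earlier classification of either problem for the Ferrers properties.

We give such a classification. Fix $m\ge n\ge1$ with $m\ge2$, and consider choices with finitely many menus. The properties fall into two groups, which we call tame and wild.

\begin{center}
\begin{tabular}{lll}
\hline
 & \textbf{tame} & \textbf{wild}\\
strict $(m,n)$-Ferrers & $m+n\le4$ & $m+n\ge5$\\
weak $(m,n)$-Ferrers & $m+n\ge4$ & $(m,n)=(2,1)$\\
\hline
lifting determined by the diagram & yes & no\\
lifting, items listed explicitly & in P & NP-complete\\
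lifting, diagram with binary cardinalities & in P & NEXPTIME-complete\\
satisfiability of $\BSTC$ & NP-complete & PSPACE-complete\\
\hline
\end{tabular}
\end{center}

The main result is the NEXPTIME lower bound. It shows, without any complexity assumption, that there is no efficient criterion in terms of Euler regions in the wild cases, even one that may count items. Its proof uses intersections of weak orders whose utility functions stay close to each other, and the construction becomes possible exactly when $m+n\ge5$. The strict results remain true if transitivity is also imposed. Thus lifting is polynomial for $(3+1)$-free partial orders, whereas with binary cardinalities it is NEXPTIME-complete for $(4+1)$-free ones and for $(3+2)$-free ones. \textsf{WARP} is the simplest tame case, so its bound in~\cite{CGW} drops to NP.

Section~\ref{s:prelim} introduces the Ferrers properties. Section~\ref{s:lift} treats liftings, Section~\ref{s:sat} treats satisfiability, and Section~\ref{s:concl} lists some remaining questions.

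\section{Preliminaries on choices and Ferrers properties}\label{s:prelim}

A \emph{choice} on a nonempty set $U$ is a map $c$, defined on a nonempty family $\Omega$ of nonempty subsets of $U$ (the \emph{menus}), such that $\emptyset\ne c(B)\subseteq B$. It is \emph{total} if all nonempty subsets are menus.

\begin{definition}
A \emph{preference} on $U$ is a relation $\succ$ with no infinite sequence $x_0\prec x_1\prec\cdots$. In particular it is acyclic, but it need not be transitive. We say that $x$ \emph{dominates} $y$ if $x\succ y$, and write $x\succsim y$ for $y\not\succ x$. For $X\subseteq U$, put
\[
DX=\{y\in U: x\succ y\text{ for some }x\in X\},\qquad \max X=X\setminus DX .
\]
The preference \emph{rationalizes} $c$ if $c(B)=\max B$ for all $B\in\Omega$.
\end{definition}

The rationalizable total choices are exactly the maps $\max$ arising from preferences. We write $D^a$ for the $a$-th iterate of $D$, with $D^0X=X$.

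\begin{definition}
For $m\ge n\ge1$, the \emph{strict} and \emph{weak $(m,n)$-Ferrers properties} are
\begin{align*}
\St(m,n):&\quad x_1\succ\dots\succ x_m\ \wedge\ y_1\succ\dots\succ y_n\ \Longrightarrow\ x_1\succ y_n\ \vee\ y_1\succ x_m,\\
\Wk(m,n):&\quad x_1\succsim\dots\succsim x_m\ \wedge\ y_1\succsim\dots\succsim y_n\ \Longrightarrow\ x_1\succsim y_n\ \vee\ y_1\succsim x_m .
\end{align*}
No preference has $\St(1,1)$ and every preference has $\Wk(1,1)$, so we always assume $m\ge2$. The \emph{wild} properties are $\Wk(2,1)$ and the $\St(m,n)$ with $m+n\ge5$. The others are \emph{tame}.
\end{definition}

We recall some elementary facts (cf.~\cite{GW14}). By contraposition, $\Wk(2,1)$ is transitivity of $\succ$, $\St(2,1)$ is transitivity of $\succsim$, $\Wk(2,2)$ is $\St(2,2)$, and $\Wk(3,1)$ is $\St(3,1)$. Since $\succsim$ is reflexive, $\Wk(m,n)$ implies all weak properties with smaller indices. For $n\ge3$, it is equivalent to $\St(2,1)$; to see the forward implication, take two equal chains in $\Wk(3,3)$. This is the case of \textsf{WARP}. Hence every tame property is a weak one, and implies $\St(2,2)$ or $\St(3,1)$.

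Given a map $g\colon V\to U$, the \emph{pull-back} of $\succ$ is the preference on $V$ in which $x$ dominates $y$ iff $g(x)\succ g(y)$. Pull-backs, and in particular restrictions, inherit all Ferrers properties.

Throughout, $\F$ is a fixed Ferrers property with indices $(m,n)$, and $L=m+n-2$. Hardness refers to polynomial-time many-one reductions.

\begin{lemma}\label{l:paths}
Let $\succ$ be a preference satisfying $\F$.
\begin{enumerate}[label=(\alph*)]
\item If $\F=\St(m,n)$, then $D^{m-1}X\subseteq DY$ or $D^{n-1}Y\subseteq DX$, for all $X,Y\subseteq U$.
\item If $z_0\succ\dots\succ z_j$ and $j\ge L$, then $z_0\succ z_j$. Hence $D^{a+t}X\subseteq D^aX$ for $a\ge1$ and $t\ge L$.
\end{enumerate}
\end{lemma}

\begin{proof}
If both inclusions in (a) fail, there are paths from some $x_1\in X$ to some $x_m\notin DY$ and from some $y_1\in Y$ to some $y_n\notin DX$. They violate $\St(m,n)$. For weak properties, (b) follows from transitivity. For strict ones, apply $\St(m,n)$ to the first $m$ and the last $n$ items of the path. The alternative $z_{j-n+1}\succ z_{m-1}$ would close a cycle, since $j-n+1\ge m-1$.
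\end{proof}

The next lemma selects a small part of the universe. Its use of maximal witnesses follows the method of selective filtration in modal logic~\cite{Fine}.

\begin{lemma}\label{l:select}
Let $\succ$ be a preference on $U$ satisfying $\F$, let $T_1,\dots,T_k\subseteq U$, and let $V_0\subseteq U$ be finite.
\begin{enumerate}[label=(\alph*)]
\item There are maps $w_i\colon T_i\cap DT_i\to T_i$ with $w_i(x)\succ x$ such that every composition of more than $kL$ of them is nowhere defined.
\item There is $V\supseteq V_0$ with $|V|\le|V_0|(k+1)^{kL}$ and $\max(T_i\cap V)=V\cap\max T_i$ for all $i$.
\item If $\F$ is tame, the bound in (b) can be replaced by $(|V_0|+k)(k+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the items of $T_i$ dominating $x$, let $w_i(x)$ be maximal for the transitive closure of $\succ$. Consider a sequence $x_s=w_{i_s}(x_{s-1})$ with more than $kL$ steps. Some index $i$ is used at steps $s$ and $s'\ge s+L$. Then $x_{s'}\in T_i$ dominates $x_{s-1}$ by Lemma~\ref{l:paths}(b), which contradicts the maximality of $x_s$.

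(b) Close $V_0$ under the maps $w_i$.

(c) By (b) we may assume that $U$ is finite, and we may ignore empty sets $T_i$. Write $Dx$ for $D\{x\}$, and choose $t_i\in T_i$ with $Dt_i$ maximal under inclusion. Under $\St(2,2)$ the sets $Dx$ are nested, so $Dt_i=DT_i$ and $V_1=V_0\cup\{t_1,\dots,t_k\}$ suffices.

Now assume $\St(3,1)$. Whenever $x\in V_1\cap T_i\cap DT_i$ and $t_i\not\succ x$, add to $V_1$ one $y\in T_i$ with $y\succ x$. It suffices to show that an added item needs no further witness, that is, $y\in DT_j$ implies $t_j\succ y$. Suppose instead that $z\in T_j$, $z\succ y$ and $t_j\not\succ y$. By the maximality of $Dt_i$ and $Dt_j$, there are $x'\in Dt_i\setminus Dy$ and $y'\in Dt_j\setminus Dz$. Apply $\St(3,1)$ three times. The path $z\succ y\succ x$ and the item $t_i$ give $z\succ t_i$. The path $z\succ t_i\succ x'$ and the item $y'$ give $y'\succ x'$. The path $t_j\succ y'\succ x'$ and the item $y$ give $t_j\succ y$ or $y\succ x'$, and both are false.
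\end{proof}

\section{Liftings}\label{s:lift}

\begin{definition}
A choice has the \emph{$\F$-lifting property} if it extends to a total choice rationalized by a preference satisfying $\F$. Equivalently, it is itself rationalized by such a preference.
\end{definition}

From now on, choices have finitely many menus. By taking pull-backs, we may assume $U=\bigcup\Omega$. Two items lie in the same \emph{region} if they belong to the same menus and the same choice sets. The \emph{diagram} of $c$ lists the regions and records which of them make up each menu and each choice set. It can be viewed as a choice $\bar c$ whose items are the regions. For finite $U$, the \emph{weighted diagram} also gives the cardinality of each region in binary, and so determines $c$ up to isomorphism.

\subsection{Lifting of the tame properties}

We represent all tame properties by intervals, leaving the comparison of two intervals free when they merely touch.

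\begin{definition}
A \emph{scale} is a finite set $\Sigma$ of closed intervals of positive length, with rational endpoints, that is closed under the join $[l,r]\vee[l',r']=[\max(l,l'),\max(r,r')]$. A preference \emph{fits} $\Sigma$ if there is a map $x\mapsto[l(x),r(x)]\in\Sigma$ such that
\[
l(x)>r(y)\ \Longrightarrow\ x\succ y\ \Longrightarrow\ l(x)\ge r(y).
\]
\end{definition}

\begin{lemma}\label{l:scale}
Let $\F$ be tame. In time polynomial in $N$ one can construct a scale $\Sigma_N$ such that a preference on at most $N$ items satisfies $\F$ if and only if it fits $\Sigma_N$.
\end{lemma}

\begin{proof}
We may write $\F=\Wk(m,n)$. Call a preference \emph{connected} if the digraph $\succsim$ is strongly connected. Since $\succsim$ is complete, every finite preference is an ordinal sum of connected ones. A violation of $\F$ is a closed walk
\[
x_1\succsim\dots\succsim x_m\succ y_1\succsim\dots\succsim y_n\succ x_1,
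\]
so a violation in an ordinal sum lies within one summand. It therefore suffices to give one or two \emph{basic} scales such that fitting any of them implies $\F$, and every connected preference with $\F$ on at most $N$ items fits one of them. We then form $\Sigma_N$ by placing $N$ copies of this list of scales side by side, with gaps between all pieces.

For integers $i\le j$, let $\langle i,j\rangle=[2i,2j+1]$. With such intervals, $x\succ y$ iff $i(x)>j(y)$.

\smallskip\noindent\emph{Case $n\ge3$.} A connected preference with $\F$ is empty, so a single interval suffices.

\smallskip\noindent\emph{Case $(2,2)$.} The finite preferences with $\Wk(2,2)$ are exactly those representable by intervals $\langle i,j\rangle$~\cite{Fish}. Take a representation with indices in $\{1,\dots,t\}$ and $t$ least. For each $s<t$, some item ends at $s$ and some item begins at $s+1$, since otherwise these two indices could be merged. Thus $t\le N$, and the basic scale is $\{\langle i,j\rangle:1\le i\le j\le N\}$. We use this minimal representation in the next two cases.

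\smallskip\noindent\emph{Case $(3,2)$.} Keep only the intervals with $j\le i+1$. On this scale, $x_1\succsim x_2\succsim x_3$ gives $i(x_3)\le j(x_1)+1$, whereas $x_3\succ y_1\succsim y_2\succ x_1$ gives $i(x_3)\ge j(x_1)+2$. So $\F$ holds. Conversely, suppose that some $x_2$ covers $s,s+1,s+2$ in a minimal representation. Items $x_1,y_1$ ending at $s,s+1$ and items $y_2,x_3$ beginning at $s+1,s+2$, respectively, complete a violation.

\smallskip\noindent\emph{Case $(m,2)$, $m\ge4$.} Take $\{\langle1,1\rangle,\langle1,2\rangle,\langle2,2\rangle\}$. Here $x_m\succ y_1\succsim y_2\succ x_1$ is impossible. Conversely, suppose $t\ge3$. Take $x_1,y_1$ ending at $1,2$ and $y_2,x_4$ beginning at $2,3$, respectively. By connectedness some $x_2$ covers $1,2$ and some $x_3$ covers $2,3$. These items violate $\Wk(4,2)$.

\smallskip\noindent\emph{Case $(3,1)$.} These preferences are the $(3+1)$-free partial orders. We use their description by part listings (\cite{GMR}; \cite[Proposition~2.5]{GP}). It says that the items of a finite $(3+1)$-free order can be given integer levels $\lambda(x)$ and part numbers $\pi(x)$ such that each part lies within two adjacent levels and, lexicographically,
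\[
(\lambda(x),\pi(x))>(\lambda(y)+1,\pi(y))\ \Longrightarrow\ x\succ y\ \Longrightarrow\ (\lambda(x),\pi(x))\ge(\lambda(y)+1,\pi(y)).
\]
After shrinking gaps between occupied levels to at most $2$, we may assume $0\le\lambda\le2N$ and $1\le\pi\le N$. Take the unit intervals with left endpoints
\[
h+\varepsilon+\frac{j(2N+1)+h}{(N+1)(2N+1)}\qquad(0\le h\le2N,\ \ 1\le j\le N,\ \ \varepsilon\in\{0,1\}).
\]
The order fits this scale: for an item $x$, let $j=\pi(x)$, let $h$ be the lowest level of that part, and let $h+\varepsilon=\lambda(x)$. Conversely, in a preference that fits the scale, $x\succ y\succ z$ with $x\not\succ w$ and $w\not\succ z$ would force $l(x)=l(y)+1=l(z)+2$. But no three left endpoints have the same fractional part.

\smallskip\noindent\emph{Case $(4,1)$.} Take the two scales $\{[0,1],[1,2]\}$ and $\{\langle i,i+1\rangle:0\le i\le N\}$. (Compare the structure of claw- and bull-free graphs~\cite{GJM}.) A preference fits the first iff it has no path $x\succ y\succ z$, and it then satisfies every $\Wk(m,1)$. On the second, such a path gives $i(x)\ge i(z)+4$, whereas a $\succsim$-step raises $i$ by at most $1$. So $\F$ holds there too.

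Conversely, let a connected preference with $\F$ contain a path of three items. Put $\Up(y)=\{x:x\succ y\}$. Among the last items of such paths, choose $v_0$ with $\Up(v_0)$ maximal under inclusion. Let $d(x)$ be the length of a shortest walk $v_0\succsim\dots\succsim x$. Then $\Up(v_0)=\{d\ge2\}$, and
\begin{equation}\label{e:dist}
d(x)\ge d(y)+2\ \Longrightarrow\ x\succ y .
\end{equation}
By $\F$, some item has $d\ge4$, so there is a walk $v_0\succsim\dots\succsim v_4$ with $d(v_s)=s$.

If $d(y)\ge2$, the converse of \eqref{e:dist} holds. Indeed, suppose $x\succ y$ and $d(x)\le d(y)+1$. Take $z$ on a shortest walk to $x$ with $d(z)=\max(d(x)-3,0)$. Then $x\succ y\succ z$, and $x$ is at most three steps from $z$, contrary to $\F$.

If $d(y)\le1$, then $\Up(y)\supseteq\{d\ge3\}$. Suppose also that $x\succ y$ for some $x$ with $d(x)\le2$, so that $v_4\succ x\succ y$. Every $x'$ with $d(x')=2$ satisfies $x'\succsim v_3\succsim v_4$, so $\F$ excludes $y\succsim x'$. Hence $\Up(y)\supseteq\Up(v_0)$, and equality holds by maximality.

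Put $i(y)=d(y)$ when $d(y)\ge2$. For the other items, put $i(y)=1$ if $\Up(y)=\{d\ge3\}$, and $i(y)=0$ if $\Up(y)=\{d\ge2\}$. Then $x\succ y$ iff $i(x)\ge i(y)+2$, so the preference fits the second scale.

\smallskip\noindent\emph{Case $(m,1)$, $m\ge5$.} The walk $v_0\succsim\dots\succsim v_4\succ v_2\succ v_0$ just found violates $\Wk(5,1)$. So the scale $\{[0,1],[1,2]\}$ suffices.
\end{proof}

\begin{theorem}\label{t:tame}
Let $\F$ be tame, and let $c$ be a choice with finitely many menus on a set of any cardinality. Then $c$ has the $\F$-lifting property if and only if its diagram $\bar c$ does. This can be decided in time polynomial in the size of the diagram.
\end{theorem}

\begin{proof}
First let $|U|=N$ be finite. Write $xRy$ if $x\in c(B)$ and $y\in B$ for some menu $B$. Consider the following constraints on a map $x\mapsto[l(x),r(x)]\in\Sigma_N$, where the maximum of no numbers is $-\infty$:
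\begin{equation}\label{e:csp}
\begin{aligned}
l(y)&\le r(x)&&\text{whenever }xRy,\\
r(x)&\le\max\{l(y):y\in B,\ \neg\,xRy\}&&\text{whenever }B\in\Omega,\ x\in B\setminus c(B).
\end{aligned}
\end{equation}
A preference that rationalizes $c$ and fits $\Sigma_N$ gives a solution. Conversely, given a solution, put
\begin{equation}\label{e:rel}
y\succ x\iff l(y)\ge r(x)\text{ and }\neg\,xRy .
\end{equation}
This relation is acyclic because the intervals have positive length. It fits $\Sigma_N$ by the first line of \eqref{e:csp}, and rationalizes $c$ by the second. By Lemma~\ref{l:scale}, the system is solvable iff $c$ has the $\F$-lifting property.

We solve the system by the standard method for max-closed constraints~\cite{JC}. Keep for each item a set of candidate intervals, initially $\Sigma_N$, and assign to the item the join of its candidates. If a constraint fails, take the item on its left side and delete all its candidates whose relevant endpoint exceeds the current right side. Candidate sets remain closed under joins, and at least one candidate disappears. No solution is lost, because the right sides are monotone. After at most $N|\Sigma_N|$ rounds, either a candidate set is empty or we have the greatest solution.

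Now let $U$ be arbitrary. A lifting of $\bar c$ yields one of $c$ by pull-back. Conversely, suppose $c$ has a lifting. Lemma~\ref{l:select}(b) gives a finite $V$ meeting every region such that the choice $B\cap V\mapsto c(B)\cap V$ has a lifting. The system \eqref{e:csp} of this choice is invariant under permutations within regions, and hence so is its greatest solution. The relation \eqref{e:rel} then depends only on the regions of $x$ and $y$. Its restriction to one item per region rationalizes $\bar c$.
\end{proof}

\subsection{Lifting of the wild properties}

A menu can require an item to be dominated, and it can forbid a direct comparison. We show that, under a wild property, a few menus can also forbid long paths.

\begin{definition}
A \emph{network} is a set $E$, possibly infinite, partitioned into nonempty layers $E_0,\dots,E_d$, together with finitely many pairs of nonempty sets of two kinds:
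\begin{itemize}
\item \emph{demands} $(X,Y)$, where $X\subseteq E_i$ and $Y\subseteq E_{i+1}$ for some $i$;
\item \emph{bans} $(A,B)$, where $A\subseteq E_a$ and $B\subseteq E_b$ for some $a>b$. The \emph{length} of the ban is $a-b$.
\end{itemize}
A \emph{solution} is a set of arcs, each going from some layer $E_{i+1}$ to $E_i$, with two properties. For each demand $(X,Y)$, every item of $X$ receives an arc from $Y$. For each ban $(A,B)$, no directed path leads from $A$ to $B$.
\end{definition}

\begin{lemma}\label{l:network}
Let $\F$ be wild. To each network one can associate a choice that has the $\F$-lifting property if and only if the network has a solution. Its menus and choice sets are unions of layers, sides of demands and bans, and new single items. The list of these unions does not depend on cardinalities, and is computable in time polynomial in the number of layers, demands and bans.
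\end{lemma}

\begin{proof}
A ban $(A,B)$ can be lengthened by one: put a new item $e$ in the layer above $A$, creating this layer if necessary, add the demand $(A,\{e\})$, and replace the ban by $(\{e\},B)$. All other demands and bans are unchanged. Solvability is unaffected, because $e$ must send arcs to all of $A$ and needs no other arcs. So we may assume that all bans have length at least $2$. If $\F=\St(m,n)$, then $p=m-2\ge1$, and we also arrange that all lengths are congruent to $1$ modulo $p$.

In all cases, prescribe
\begin{equation}\label{e:basic}
c(E_i)=E_i\ \text{ for each layer},\qquad c(X\cup Y)=Y\ \text{ for each demand }(X,Y).
\end{equation}
Given a preference rationalizing \eqref{e:basic}, its comparisons going from a layer to the next lower one form a set of arcs that meets all demands.

If $\F=\Wk(2,1)$, add $c(A\cup B)=A\cup B$ for each ban. A transitive rationalization then respects the bans. Conversely, the transitive closure of a solution rationalizes $c$.

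For the rest of the proof, let $\F=\St(m,n)$ with $m+n\ge5$. Number the bans $\beta=1,\dots,t$. Suppose that ban $\beta$ is $(A,B)$, that $A\subseteq E_{a_\beta}$, and that its length is $1+q_\beta p$, where $q_\beta\ge1$. Introduce new items $y^{\beta,i}_j$ outside $E$, for $1\le i\le q_\beta$ and $1\le j\le n$. Omitting $\beta$ from the notation, put $A_0=A$ and $A_i=\{y^i_1\}$, and prescribe
\begin{equation}\label{e:ladder}
\begin{aligned}
c(\{y^i_j,y^i_{j+1}\})&=\{y^i_j\}&&(1\le i\le q,\ 1\le j<n),\\
c(A_{i-1}\cup\{y^i_n\})&=A_{i-1}\cup\{y^i_n\}&&(1\le i\le q),\\
c(A_q\cup B)&=A_q\cup B .
\end{aligned}
\end{equation}
No menu receives two different values, so \eqref{e:basic} and \eqref{e:ladder} define a choice.

\smallskip
For necessity, let a preference with $\St(m,n)$ rationalize $c$. By \eqref{e:ladder}, $y^i_n\in D^{n-1}A_i\setminus DA_{i-1}$. Lemma~\ref{l:paths}(a) therefore gives $D^{p+1}A_{i-1}\subseteq DA_i$. By induction, $D^{1+ip}A\subseteq DA_i$ for all $i\le q$. Since $DA_q$ misses $B$, no path with $1+qp$ arcs leads from $A$ to $B$. Hence the arcs obtained from \eqref{e:basic} form a solution.

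\smallskip
For sufficiency, fix a solution, and put $K=m+n-3\ge2$. For $w\in E$, let $e_\beta(w)=0$ if $w$ belongs to, or is reachable from, the upper side of ban $\beta$, and let $e_\beta(w)=1$ otherwise. Add a dummy index $t+1$, with $q_{t+1}=0$ and $e_{t+1}\equiv0$. For $1\le\beta\le t+1$ and $0\le s\le q_\beta$, define an integer-valued utility $f_{\beta,s}$ by
\begin{align*}
f_{\beta,s}(w)&=h+e_\beta(w)\qquad\text{for }w\in E_h,\\
f_{\beta,s}(y^{\gamma,i}_j)&=a_\gamma-ip-(j-1)+
\begin{cases}
K-1&\text{if }\beta<\gamma,\\
K&\text{if }\beta=\gamma\text{ and }s<i,\\
0&\text{if }\beta=\gamma\text{ and }s\ge i,\\
1&\text{if }\beta>\gamma .
\end{cases}
\end{align*}
Put $x\succ y$ iff $f(x)>f(y)$ for all these utilities $f$. They take finitely many values, so $\succ$ is a transitive preference.

We claim that the difference of any two utilities ranges within an interval of length $K$. For $s<s'$, the function $f_{\beta,s}-f_{\beta,s'}$ takes values in $\{0,K\}$. For $\beta<\beta'$, the function $f_{\beta,s}-f_{\beta',s'}$ takes values in $\{-1,0,1\}$ on $E$, and on the items $y^{\gamma,i}_j$ its values are as follows:
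\[
\begin{array}{c|c|c|c|c}
\gamma<\beta&\gamma=\beta&\beta<\gamma<\beta'&\gamma=\beta'&\gamma>\beta'\\ \hline
0&K-1\text{ or }-1&K-2&-1\text{ or }K-1&0
\end{array}
\]
Since $K\ge2$, all of them lie in $[-1,K-1]$. This proves the claim.

Suppose that paths $x_1\succ\dots\succ x_m$ and $y_1\succ\dots\succ y_n$ violate $\St(m,n)$. Then $f(x_1)\le f(y_n)$ and $g(y_1)\le g(x_m)$ for some utilities $f,g$. Each comparison lowers $f$ by at least $1$, so $f(y_1)-f(x_m)\ge m+n-2$. Consequently
\[
(f-g)(y_1)-(f-g)(x_m)\ge K+1,
\]
contrary to the claim. Thus $\succ$ satisfies $\St(m,n)$.

It remains to check that $\succ$ rationalizes $c$. The utility $f_{t+1,0}$ shows that an item of $E$ can be dominated within $E$ only from a higher layer. Along an arc of the solution no $e_\beta$ increases, so every utility decreases. These two facts give \eqref{e:basic}. Every utility drops by $1$ from $y^i_j$ to $y^i_{j+1}$, which gives the first line of \eqref{e:ladder}. For the other lines, it suffices to find a utility that is constant on the menu. The utility $f_{\beta,i-1}$ equals $a_\beta-(i-1)p$ on $A_{i-1}$, and its value at $y^i_n$ is
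\[
a_\beta-ip-(n-1)+K=a_\beta-(i-1)p .
\]
Finally, $f_{\beta,q}$ equals $a_\beta-qp$ on $A_q$. It has the same value on $B$, because $B$ lies in layer $a_\beta-qp-1$ and the solution respects the ban, so that $e_\beta=1$ on $B$.
\end{proof}

Next we encode quantified formulae by networks. Let $\Phi=Q_1v_1\dots Q_hv_h\,\psi$, where $\psi$ is in conjunctive normal form and each existential variable $v_j$ comes with a set $H_j$ of universal variables preceding it. We call $\Phi$ \emph{true} if the existential variables can be given as Boolean functions of their sets $H_j$ so that $\psi$ always holds. The resulting assignments $\sigma\in\{0,1\}^h$ are called \emph{plays}. Deciding truth is NEXPTIME-complete~\cite{PRA}. It is PSPACE-complete for \emph{ordinary} formulae, in which $H_j$ contains all universal variables preceding $v_j$~\cite{SM}.

We first normalize $\Phi$. Prefix two new universal variables $u,u'$, add both to every $H_j$, and add the literal $u$ to every clause. This preserves truth and ordinariness. If $\Phi$ is true, we can now let all existential variables equal $u'$ when $u=1$, so that every variable takes both values among the plays. Let $r$ be the number of universal variables after normalization.

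The network of $\Phi$ has the following layers:
\begin{itemize}
\item $E_0$ is a single item;
\item for $1\le j\le h$, $E_j$ is the disjoint union of two nonempty \emph{blocks} $P_{j,0}$ and $P_{j,1}$;
\item $E_{h+1}$ consists of items $\ell_{j,\varepsilon}$ ($1\le j\le h$, $\varepsilon\in\{0,1\}$) and of one nonempty block $G_j$ for each existential $v_j$;
\item $E_{h+2}$ consists of items $z_{j,\varepsilon}$ ($1\le j\le h$, $\varepsilon\in\{0,1\}$).
\end{itemize}
Its bans are $(\{\ell_{j,\varepsilon}\},P_{j,1-\varepsilon})$ and $(\{z_{j,\varepsilon}\},P_{j,1-\varepsilon})$, for all $j,\varepsilon$. Its demands are:
\begin{enumerate}[label=(D\arabic*)]
\item $(E_{j-1},P_{j,0})$ and $(E_{j-1},P_{j,1})$ for universal $v_j$, and $(E_{j-1},E_j)$ for existential $v_j$;
\item $(E_h,\{\ell_{j,\varepsilon}:\text{the literal ``}v_j=\varepsilon\text{'' occurs in }C\})$ for each clause $C$;
\item $(E_h,G_j)$ and $(G_j,\{z_{i,0},z_{i,1}\})$ for existential $v_j$ and all $v_i\in H_j\cup\{v_j\}$.
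\end{enumerate}
The \emph{standard sizes} of the blocks are $|P_{j,\varepsilon}|=2^r$ and $|G_j|=2^{|H_j|}$. The demands (D1) generate a quantifier tree, as in~\cite{Lad}. The block $G_j$ has just enough room for the table of one function of $H_j$.

\begin{lemma}\label{l:qbf}
Let $\Phi$ be normalized.
\begin{enumerate}[label=(\alph*)]
\item With the standard sizes, the network has a solution if and only if $\Phi$ is true.
\item If the network has a solution for some sizes, finite or infinite, then these satisfy $|G_j|\ge2^{|H_j|}$ for every existential $v_j$. If moreover $\Phi$ is ordinary, then $\Phi$ is true.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is true, and that every variable takes both values among the plays. Label the items of $P_{j,\varepsilon}$ by the length-$j$ prefixes of plays that end in $\varepsilon$, using each such prefix at least once. This is possible because their number is between $1$ and $2^r$. The item of $E_0$ gets the empty prefix. Label $G_j$ bijectively by the restrictions of plays to $H_j\cup\{v_j\}$.

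For $j\le h$, draw an arc from an item of $E_j$ to an item of $E_{j-1}$ when the first label extends the second. An item of $E_h$ with label $\sigma$ receives arcs from all $\ell_{j,\sigma_j}$, and from the item of each $G_j$ labelled by a restriction of $\sigma$. An item of $G_j$ receives an arc from $z_{i,\varepsilon}$ when its label assigns $\varepsilon$ to $v_i$. All demands are met. The labels along any path agree, so the bans are respected.

Conversely, take a solution with arbitrary sizes. For every demand and every item on its lower side, fix one arc meeting that demand. Given values of the universal variables, start at $E_0$ and follow the fixed arcs of (D1) backwards, selecting the demand at a universal step according to the given value. We pass through blocks $P_{j,\sigma_j}$ and reach an item $w_\sigma\in E_h$. This defines an assignment $\sigma$ in which each existential value depends only on earlier universal values.

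By the bans, neither $\ell_{j,1-\sigma_j}$ nor $z_{j,1-\sigma_j}$ has a path to $w_\sigma$. So (D2) shows that $\sigma$ satisfies $\psi$. This proves that $\Phi$ is true if it is ordinary.

Now consider the item of $G_j$ whose fixed arc enters $w_\sigma$. Its own fixed arcs must come from the $z_{i,\sigma_i}$ with $v_i\in H_j\cup\{v_j\}$. This item therefore determines the restriction of $\sigma$ to $H_j\cup\{v_j\}$, and at most $|G_j|$ such restrictions occur. On the other hand, all $2^{|H_j|}$ restrictions to $H_j$ occur. Hence $|G_j|\ge2^{|H_j|}$, and in case of equality $\sigma_j$ is a function of the values on $H_j$. With the standard sizes, $\Phi$ is thus true.
\end{proof}

\begin{theorem}\label{t:wild}
Let $\F$ be wild. Deciding whether a choice on a finite set has the $\F$-lifting property is NEXPTIME-complete when the choice is given by its weighted diagram. It is NP-complete when the items are listed explicitly.
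\end{theorem}

\begin{proof}
For both upper bounds, guess a relation on the items and check that it is acyclic, satisfies $\F$ and rationalizes the choice. The check is polynomial in the number of items and menus.

For hardness, apply Lemma~\ref{l:network} to the network of $\Phi$ with the standard sizes. By Lemma~\ref{l:qbf}(a), the resulting choice has a lifting iff $\Phi$ is true. Its menus and choice sets are unions of polynomially many blocks and single items, and the block sizes have polynomially many bits. So its weighted diagram is computable in polynomial time. If we start from a propositional satisfiability instance, then $r=2$ and every block has four items, so the choice can be listed explicitly.
\end{proof}

\begin{example}\label{ex:count}
Let $\F$ be wild and $r\ge2$. Take the ordinary formula $\forall v_1\dots\forall v_r\exists v_{r+1}$ with no clauses, which is normalized. Its choice has $O(r^2)$ menus and regions. The block $G_{r+1}$ is a choice set, and hence a region. With the standard sizes, this region has $2^r$ items and the choice has the $\F$-lifting property. Remove one item from it. The diagram is unchanged, but by Lemma~\ref{l:qbf}(b) no lifting exists any longer. So the first assertion of Theorem~\ref{t:tame} fails for every wild property.
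\end{example}

\section{The satisfiability problem under the Ferrers semantics}\label{s:sat}

\subsection{Syntax and semantics of $\BSTC$}

We use the language of~\cite{CGW}. Its terms are built from set variables, $\varnothing$ and singletons $\{v\}$ of individual variables by means of $\cup$, $\cap$, $\setminus$ and $\ch(\cdot)$. Its formulae are propositional combinations of atoms $T=T'$ and $T\subseteq T'$.

In the \emph{$\F$-semantics}, variables range over the items and subsets of a nonempty set $U$, and $\ch$ denotes the map $\max$ of a preference on $U$ satisfying $\F$. This gives $\ch(\varnothing)=\varnothing$. The convention of~\cite{CGW}, under which the arguments of $\ch$ are nonempty, is obtained by adding conjuncts $T\ne\varnothing$. Our results hold under either convention.

\subsection{The decision problem}

Let $\varphi$ be a formula with choice terms $\ch(T_1),\dots,\ch(T_k)$. Within a model, we identify terms with their values. Given a model, choose a nonempty set $V_0$ of at most $|\varphi|+1$ items that contains the values of the individual variables and a counterexample to each false atom. Restrict the model to the set $V$ of Lemma~\ref{l:select}. By induction on terms, the value of every term of $\varphi$ is intersected with $V$, so all atoms keep their truth values. Thus a satisfiable $\varphi$ has a model with at most
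\[
N=(|\varphi|+1)(k+1)^{kL}
\]
items.

\subsubsection{Tame semantics}

If $\F$ is tame, Lemma~\ref{l:select}(c) gives a model with $O(|\varphi|^2)$ items. Its preference can be guessed and checked in polynomial time. Propositional satisfiability reduces to our problem by means of atoms $X=\varnothing$. This proves:

\begin{theorem}
For every tame $\F$, satisfiability of $\BSTC$-formulae under the $\F$-semantics is NP-complete, with no restriction on the number of choice terms.
\end{theorem}

\subsubsection{Wild semantics}

Let $\F$ be wild. For the lower bound, take a normalized ordinary formula $\Phi$ and the choice associated with its network. Represent each block by a set variable and each remaining item by a singleton term. Let $\varphi_\Phi$ state that these sets are nonempty and pairwise disjoint, and that $\ch$ takes the prescribed value on each menu. This is a conjunction of literals, computable in polynomial time. It is satisfiable iff the choice has a lifting for some sizes of the blocks. By Lemmas~\ref{l:network} and~\ref{l:qbf}, this happens iff $\Phi$ is true. So satisfiability is PSPACE-hard.

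For the upper bound, we search for the witnesses of Lemma~\ref{l:select}(a) one branch at a time. The difficulty is that $\St(m,n)$ relates items on different branches. We deal with it by guessing a short description of the inclusions in Lemma~\ref{l:paths}(a). Assume for now that $\F=\St(m,n)$.

We begin with necessary conditions. Take a model with at most $N$ items, and put $T_0=U$. Call a set of integers \emph{short} if it is a union of at most $L+2$ intervals. A short subset of $[-N,N]$ can be written with polynomially many bits. For $0\le i\le k$, let
\[
\tau_i(x)=\{a\ge0:x\in D^aT_i\}\subseteq[0,N].
\]
If $\mu$ is the largest element of this set, then the set contains $[1,\mu-L]$ by Lemma~\ref{l:paths}(b). So it is short.

For $0\le i,j\le k$, let $\Delta_{ij}$ consist of the integers $\delta\in[-N,N]$ such that
\begin{equation}\label{e:first}
D^{a+m-1}T_i\subseteq D^{b+1}T_j\quad\text{for all }a,b\ge0\text{ with }a-b=\delta .
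\end{equation}
If $\delta\in\Delta_{ij}$ and $a-b=\delta+t$ with $t\ge L$, then $D^{a+m-1}T_i\subseteq D^{b+t+1}T_j\subseteq D^{b+1}T_j$. Thus $\Delta_{ij}$ contains $[\delta+L,N]$, and it too is short. If $\delta\in[-N,N]\setminus\Delta_{ij}$, then the inclusion in \eqref{e:first} fails for the least pair $(a,b)$ with difference $\delta$, since $D$ is monotone. Apply Lemma~\ref{l:paths}(a) to $D^aT_i$ and $D^bT_j$ for this pair, and use monotonicity again. We obtain
\begin{equation}\label{e:second}
D^{b+n-1}T_j\subseteq D^{a+1}T_i\quad\text{for all }a,b\ge0\text{ with }a-b=\delta .
\end{equation}

Following~\cite{CGW}, a \emph{place} is a map $\pi$ from the terms of $\varphi$ to $\{0,1\}$ that respects $\varnothing$, $\cup$, $\cap$ and $\setminus$. It \emph{refutes} $T=T'$ if $\pi(T)\ne\pi(T')$, and refutes $T\subseteq T'$ if $\pi(T)>\pi(T')$. A \emph{profile} is a tuple $P=(\pi,\tau_0,\dots,\tau_k)$ consisting of a place and short subsets of $[0,N]$. For profiles $P,Q$, write $P\rhd Q$ if $a\in\tau_i(P)$ implies $a+1\in\tau_i(Q)$, for all $i$ and $a$.

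A \emph{guess} consists of short sets $\Delta_{ij}\subseteq[-N,N]$, a profile $P_v$ for each individual variable $v$, and truth values for the atoms that make $\varphi$ true. Relative to a guess, a profile $P$ is \emph{admissible} if:
\begin{enumerate}[label=(\roman*)]
\item $\pi$ refutes no atom guessed true, and $\pi(\{v\})=1$ iff $P=P_v$, for each $v$;
\item $0\in\tau_0$ and, for $i\ge1$, $\pi(T_i)=1$ iff $0\in\tau_i$, while $\pi(\ch(T_i))=1$ iff $0\in\tau_i$ and $1\notin\tau_i$;
\item for all $i,j$ and all $0\le a,b\le N$: if $a-b\in\Delta_{ij}$, then $a+m-1\in\tau_i$ implies $b+1\in\tau_j$; otherwise, $b+n-1\in\tau_j$ implies $a+1\in\tau_i$.
\end{enumerate}
An admissible $P$ is \emph{$d$-good} if, for every $i\ge1$ with $0,1\in\tau_i(P)$, we have $d\ge1$ and there is a $(d-1)$-good $Q\rhd P$ with $0\in\tau_i(Q)$. By induction, $d$-good profiles are $(d+1)$-good. We say \emph{good} for $kL$-good. A guess is \emph{successful} if a good profile exists, every $P_v$ is good, and every atom guessed false is refuted by a good profile.

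In our model each item $x$ has a profile, formed by the sets $\tau_i(x)$ and the place recording which terms contain $x$. Relative to the guess read off the model, these profiles are admissible, with (iii) following from \eqref{e:first} and \eqref{e:second}. They are good by Lemma~\ref{l:select}(a). Hence a satisfiable formula has a successful guess.

We turn to sufficiency. Given a successful guess, take the good profiles as items. The relation $\rhd$ is acyclic, because the largest element of $\tau_0$ increases along it. Suppose that $P_1\rhd\dots\rhd P_m$ and $Q_1\rhd\dots\rhd Q_n$ violate $\St(m,n)$. Then there are $i,j,a,b$ with
\[
a\in\tau_i(P_1),\quad a+1\notin\tau_i(Q_n),\qquad b\in\tau_j(Q_1),\quad b+1\notin\tau_j(P_m).
\]
Following the two paths gives $a+m-1\in\tau_i(P_m)$ and $b+n-1\in\tau_j(Q_n)$. So (iii) fails for $P_m$ if $a-b\in\Delta_{ij}$, and for $Q_n$ otherwise. Therefore $\rhd$ is a preference satisfying $\St(m,n)$.

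Interpret $v$ by $P_v$, and a set variable $X$ by the set of good profiles with $\pi(X)=1$. We claim that every term $T$ of $\varphi$ then denotes the set of good profiles with $\pi(T)=1$. In the induction, only choice terms need comment. Let $0\in\tau_i(P)$. If $P$ is dominated by some $Q$ with $0\in\tau_i(Q)$, then $1\in\tau_i(P)$ by the definition of $\rhd$. The converse holds because $P$ is good. Now (ii) gives the claim. All atoms thus have their guessed values, and $\varphi$ holds.

For $\F=\Wk(2,1)$, omit the sets $\Delta_{ij}$ and replace (iii) by
\begin{enumerate}
\item[(iii$'$)] $a+1\in\tau_i$ implies $a\in\tau_i$, for all $i$ and all $a\ge1$.
\end{enumerate}
This condition holds in transitive models, and it makes $\rhd$ transitive. The rest of the argument is unchanged.

Finally, guesses and profiles have polynomial length. Admissibility and $\rhd$ can be tested in polynomial space by running through $a$ and $b$ in binary. Goodness is tested by a recursion of depth $kL$ that enumerates profiles at each level. So the existence of a successful guess is decidable in polynomial space, and we have proved:

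\begin{theorem}\label{t:pspace}
For every wild $\F$, satisfiability of $\BSTC$-formulae under the $\F$-semantics is PSPACE-complete. Hardness already holds for conjunctions of literals.
\end{theorem}

Theorems~\ref{t:wild} and~\ref{t:pspace} and Example~\ref{ex:count} also hold for the transitive preferences with $\St(m,n)$, where $m+n\ge5$. These are the preferences that are $(m+n)$-free partial orders. Indeed, the preference built in Lemma~\ref{l:network} is transitive, and the decision procedure may impose both (iii) and (iii$'$).

\section{Conclusions}\label{s:concl}

For choices with finitely many menus, a lifting criterion in terms of the Euler diagram, such as the one in~\cite{CGW}, exists for the tame Ferrers properties and for none of the wild ones. In the wild cases, the size of a single region can encode the requirement that a Boolean function depend on prescribed variables only. This accounts for the NEXPTIME-completeness of lifting from weighted diagrams. When the sizes of the blocks are left free, as they are in our $\BSTC$-formulae, the same construction gives exactly PSPACE.

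Two questions remain. First, the criterion for \textsf{WARP} in~\cite{CGW} allows infinitely many menus, and we do not know whether the diagram still determines the answer for all tame properties in that generality. Second, we have not classified conjunctions of Ferrers properties. A natural first case is that of interval orders satisfying $\St(m,1)$ with $m\ge4$, since the orders built in Lemma~\ref{l:network} need not be interval orders.

\end{document}
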